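# A Determinant Criterion for Saturating Shannon's Limit with Low-Density Parity Check Codes over Galois Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely linear codes over a fixed Galois field $GF(q)$ can approach Shannon's limit with an average of $K$ nonzero elements per parity check. On a memoryless additive channel with transition matrix $W$, neither noiseless nor useless, the smallest gap is of order $|\det W|^{2K/(q-1)}$ for large $K$. Belief propagation attains this order on spatially coupled codes whose checks use all nonzero field elements about equally often. In particular, the gap vanishes at finite $K$, with no punctured symbols, if and only if $W$ is singular, which is possible for $q\ge4$. If the noise is then also aperiodic and has positive dispersion, uncoupled codes of fixed connectivity, optimally decoded, come within $O(\log n)$ bits of the best codes of length $n$. For the binary symmetric channel we prove that the gap shrinks with $q=2^b$ at large connectivity, and find its leading constant when $q-1$ divides $K$.

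---

Digital communication and storage depend on error-correcting codes, which are judged by the redundancy they add and by the cost of decoding them. Shannon [1] found the least possible redundancy.

Low-density parity check (LDPC) codes keep the cost down by using short checks. Gallager [2] showed that this has a price on the binary symmetric channel (BSC): codes with checks of bounded weight stay a positive distance from Shannon's limit. His bound extends to all nontrivial binary-input symmetric memoryless channels [3,4]. Sparse codes that approach the limit on memoryless channels have accordingly used either growing weights [5,6] or punctured variables, which are never transmitted [7,8]. The most recent result of the second kind is Kasai's proof [9] that spatially coupled MacKay–Neal codes of fixed degrees reach the limit under belief propagation (BP).

Davey and MacKay [10] improved LDPC codes by defining them over $GF(q)$ and choosing the elements of each row to maximise the entropy of the syndrome. Later work confirmed that this choice of elements matters [11]. Nakamura, Kabashima and Saad [12] studied the regular ensemble, with $C$ nonzero elements per column, by the replica method. They found that the transition point $p_t$ of optimal decoding tends to Shannon's limit $p_c$ as $C\to\infty$. Their numerical solutions at finite $C$ show $p_t$ increasing with $q$ without reaching $p_c$. We ask how much the alphabet can give at a prescribed connectivity, when the code and its elements are chosen in the best way.

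The answer depends on one channel parameter, which for additive noise is a power of a determinant. For the BSC it confirms the findings of [12] at large $C$. For some non-binary channels it vanishes, and Gallager's obstruction disappears.

Our lower bound starts from Gallager's syndrome entropy argument. The analysis of optimal decoding is a conditioned moment calculation, related to quiet planting [13]. For $q=2$, a large-connectivity expansion was obtained with replicas by Montanari [14]. The analysis of BP uses the potential method of Kumar, Young, Macris and Pfister [15]. Lyu and He [16] extended that method to $GF(q)$ with uniformly random elements, a choice which we show never closes the gap.

We first fix the setting. The channel $W(y|\xi)$ is memoryless, with inputs in $GF(q)$ and finitely many outputs. A code is the kernel of an $m\times n$ matrix $A$, with redundancy $r=m/n$ and design rate $R=1-r$. A uniformly random offset, known to the receiver, is added to the codeword. The transmitted word $\boldsymbol\xi$ is then uniform, and must be recovered from the output $\boldsymbol y$ and the syndrome $\boldsymbol J=A\boldsymbol\xi$. For an additive channel, $W(y|\xi)=P(y-\xi)$, the offset has no effect on performance.

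Let $\pi_y$ be the posterior law of a uniform input, and let $h=H(\xi|y)$, in nats. We assume throughout that $0<h<\ln q$. By Shannon's limit we mean
$$r_c=h/\ln q .$$
This corresponds to the capacity of an additive channel, and to the capacity under uniform inputs in general. Fix a nontrivial additive character $\chi$, write $\widehat Q(u)=\sum_jQ(j)\chi(uj)$, and define
$$\lambda(u)=\mathbb E\,|\widehat\pi_y(u)|^2,\qquad \Gamma=\Big(\prod_{u\ne0}\lambda(u)\Big)^{1/(q-1)}<1. \tag{1}$$
For an additive channel, $\lambda(u)=|\widehat P(u)|^2$ and the $\widehat P(u)$ are the eigenvalues of $W$. Hence
$$\Gamma=|\det W|^{2/(q-1)} . \tag{2}$$

Next we measure what a single check wastes. For a law $Q$ on $GF(q)$, put $\theta(Q)=q\sum_jQ(j)^2-1=\sum_{u\neq0}|\widehat Q(u)|^2$. Then $|qQ(j)-1|\le\sqrt{q\theta}$. Taylor's formula for $t\ln t$ and the inequality $\ln t\le t-1$ give
$$\frac{\theta}{2\min\{q,\,1+\sqrt{q\theta}\}}\le\ln q-H(Q)\le\theta, \tag{3}$$
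and the middle term is asymptotic to $\theta/2$ as $\theta\to0$.

For a row with nonzero elements $a=(a_1,\dots,a_k)$, let $Q$ be the law of $J=\sum_ia_i\xi_i$ given $y_1,\dots,y_k$. Define
$$\Delta(a)=\ln q-\mathbb EH(Q),\qquad X(a)=\mathbb E\,\theta(Q)=\sum_{u\ne0}\prod_i\lambda(a_iu). \tag{4}$$
By (3), $X/(2q)\le\Delta\le X$. On an additive channel $\theta(Q)=X$ for all outputs, so $\Delta\sim X/2$ as $X\to0$.

**Theorem 1.** *Suppose a sequence of codes has mean row weight at most $K$, redundancy tending to $r$, and vanishing symbol error rate under some decoder. Then*
$$r\left(\ln q-\tfrac14\Gamma^K\right)\ge h. \tag{5}$$
*For an additive channel with $\Gamma>0$, the factor $\frac14$ can be replaced by $\frac{q-1}2-o(1)$ as $K\to\infty$.*

*Proof.* Fano's inequality gives $nh-H(\boldsymbol J|\boldsymbol y)=H(\boldsymbol\xi|\boldsymbol y,\boldsymbol J)=o(n)$. By subadditivity of entropy,
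$$nh\le\sum_{\text{rows }a}\big(\ln q-\Delta(a)\big)+o(n). \tag{6}$$
As $u$ runs over the nonzero elements, so does each $a_iu$. For a row of weight $k$, the $q-1$ terms of $X(a)$ therefore have geometric mean $\Gamma^k$, whatever its elements. Thus $X(a)\ge(q-1)\Gamma^k$ and $\Delta(a)\ge\Gamma^k/4$. Convexity in $k$ gives (5).

For the refinement, bound $(q-1)\Gamma^k$ from below by its tangent at $K$,
$$\varphi(k)=(q-1)\Gamma^K\big[1+(K-k)\ln(1/\Gamma)\big].$$
The function $\theta/(2+2\sqrt{q\theta})$ is increasing and $\varphi(k)\le\varphi(0)$. So (3) gives $\Delta(a)\ge\varphi(k)/(2+2\sqrt{q\varphi(0)})$. Average over the rows, and note that $\varphi(0)\to0$. ∎

The proof indicates which rows to use. Call a row of length $K$ *spread* if every nonzero field element occurs in it at least $K/q$ times. Call it *balanced* if the multiplicities of these elements differ by at most one. Balanced rows are spread for $K\ge q^2$, and they satisfy
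$$X\le(q-1)\Gamma^{K-q+2},\qquad X=(q-1)\Gamma^K\ \text{ if }(q-1)\mid K. \tag{7}$$
When $\Gamma=0$, every spread row has $X=\Delta=0$.

Given a row $a$, we form a random matrix as follows. Each column has $C=\lfloor rK\rfloor$ or $C+1$ sockets, with $Km$ sockets in all. Each row has $K$ slots, carrying $a_1,\dots,a_K$. Sockets are matched to slots uniformly at random, and coinciding entries are added. For integer $rK$ this is the regular $(C,K)$ ensemble.

We call the channel *aperiodic* if no $\sigma\ne0$ satisfies $W(\cdot|\xi+\sigma)=W(\cdot|\xi)$ for all $\xi$. This is automatic when $\Gamma>0$, since a period $\sigma$ forces $\lambda(u)=0$ whenever $\chi(u\sigma)\neq1$.

**Theorem 2.** *For an aperiodic channel there are constants $c$ and $K_0$ with the following property. Let $a$ be a spread row of length $K\ge K_0$, and let $r<1$ satisfy*
$$r\big(\ln q-\Delta(a)\big)>h+cK^2X(a)^2. \tag{8}$$
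*Then the mean block error probability $P_B$ of optimal decoding tends to zero as $n\to\infty$ with $m/n\to r$. If moreover $\Gamma=0$, there is a constant $c'$ such that, whenever $r_c/2\le m/n\le1$,*
$$P_B\le\Pr\Big\{-\sum_{i=1}^n\ln\pi_{y_i}(\xi_i)>m\ln q-c'\ln n\Big\}+O(1/n). \tag{9}$$

*Proof.* We take $K$ large, so that in particular $C\ge8$. The letter $c$ denotes positive constants that depend only on the channel. Factors $\mathrm{poly}(n)$ may also depend on $K$.

Two estimates will be used repeatedly. Mark the columns with elements of a fixed finite set, and let $\tau$ be the empirical law of the marks over the sockets. For any nonnegative function $B$ of the $K$ marks seen by a row,
$$\mathbb E\prod_{\text{rows}}B\le\mathrm{poly}(n)\,\big(\mathbb E_{\tau^{\otimes K}}B\big)^m. \tag{10}$$
Indeed, the marks in the slots are distributed as independent draws from $\tau$, conditioned on having empirical law $\tau$. The conditioning event has probability at least $1/\mathrm{poly}(n)$.

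For the second estimate, let $G(\delta)$ be the probability that $K$ independent symbols with law $\delta$ satisfy the check. Since the row is spread,
$$qG(\delta)=\sum_u\prod_i\widehat\delta(a_iu)\le1+(q-1)\min_{u\ne0}|\widehat\delta(u)|^{K/q}. \tag{11}$$
Parseval's identity also gives $\min_{u\ne0}|\widehat\delta(u)|^2\le\max_j\delta(j)$.

*Light codewords.* Fix a small $\eta>0$, depending only on the channel. We show that, with probability $1-O(1/n)$, no codeword has weight $\omega n$ with $0<\omega\le\eta$.

Suppose $\omega\le(eK)^{-2}$. The support has $s$ sockets, where $8\omega n\le s\le2K\omega m$. A row that meets the support of a codeword meets it at least twice, so these sockets lie in at most $k=\lfloor s/2\rfloor$ rows. This has probability at most
$$\binom mk(k/m)^s\le(eK\omega)^{s/2}\le\omega^{2\omega n}.$$
There are at most $(e/\omega)^{\omega n}$ supports. The sum of $(e\omega)^{\omega n}$ over these weights is $O(1/n)$.

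Suppose $(eK)^{-2}<\omega\le\eta$. The socket law of the word puts mass between $\omega/2$ and $2\omega$ off zero. By (11), $G\le\exp(-c\min\{1,K\omega\})$. By (10), the expected number of codewords of this weight is at most
$$\mathrm{poly}(n)\exp\Big(n\big[\omega\ln(eq/\omega)-c\min\{1,K\omega\}\big]\Big).$$
This is exponentially small. For $K\omega\ge1$ that follows from the smallness of $\eta$, and for $K\omega<1$ from $\ln(eq/\omega)=O(\ln K)$.

*Reduction to two replicas.* Let $\mathcal L$ be the list of words $\boldsymbol\xi'$ that meet two conditions. The first is $\prod_i\pi_{y_i}(\xi_i')\ge e^{-T}$, with $T$ chosen below. The second is that the socket law of the pairs $(y_i,\xi'_i)$ is within $n^{-1/3}$ of the true joint law, in $\ell^1$. By Hoeffding's inequality, the transmitted word fails the second condition with probability $O(1/n)$. We decode to a word of $\mathcal L$ with the right syndrome.

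Let $\mathcal E$ be an event determined by $A,\boldsymbol y,\boldsymbol\xi$. Consider the probability that $\mathcal E$ holds, $\boldsymbol\xi\in\mathcal L$, and $\mathcal L$ contains a competitor at distance greater than $\eta n$. It is at most $e^Tp_2$, where
$$p_2=\Pr\{\mathcal E,\ \boldsymbol\xi,\boldsymbol\xi'\in\mathcal L,\ d(\boldsymbol\xi,\boldsymbol\xi')>\eta n,\ A\boldsymbol\xi'=A\boldsymbol\xi\}$$
and $\boldsymbol\xi'$ is a conditionally independent draw from $\bigotimes_i\pi_{y_i}$.

Mark column $i$ with $(y_i,\xi_i,\xi_i')$. These marks are independent, with a common law $\tau_*$. We split $p_2$ according to the socket law $\tau$, which takes polynomially many values. Put $\rho=\|\tau-\tau_*\|_1$.

A given $\tau$ has probability at most $\mathrm{poly}(n)e^{-n\rho^2/4}$. To see this, apply the method of types to the two classes of columns, with sizes $n_j$ and empirical laws $\tau_j$. Class $j$ holds at most a fraction $2n_j/n$ of the sockets. Convexity and Pinsker's inequality then give $\sum_jn_jD(\tau_j\|\tau_*)\ge\frac n2D(\tau\|\tau_*)\ge n\rho^2/4$.

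Let $\delta$ be the law of $\xi'-\xi$ under $\tau$. The distance condition gives $\delta(0)\le1-\eta/2$. The same bound holds for $\delta(\sigma)$ with $\sigma\ne0$. Otherwise the true law of $(y,\xi)$ would lie within $\eta+2n^{-1/3}$ of its translate by $\sigma$, which aperiodicity forbids for small $\eta$.

For $\rho\ge K^{-2}$, inequality (11) now gives
$$qG(\delta)\le1+q(1-\eta/2)^{K/(2q)}\le e^{\rho^2/4}.$$
By (10) and $m\le n$, such laws contribute at most $\mathrm{poly}(n)q^{-m}$ to $p_2$. It remains to treat $\rho<K^{-2}$.

*The case $\Gamma=0$.* Choose $u$ with $\lambda(u)=0$. Under $\tau_*$ the mean of $\chi(u(\xi'-\xi))$ is $\lambda(u)$, so $|\widehat\delta(u)|\le\rho$. Hence $qG(\delta)\le1+q\rho^{K/q}\le e^{\rho^2/4}$ for $\rho<K^{-2}$ as well. With $\mathcal E$ the sure event, we get $p_2\le\mathrm{poly}(n)q^{-m}$. Taking $T=m\ln q-c'\ln n$ proves (9), which implies the first assertion in this case.

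*The case $\Gamma>0$.* Fix $\gamma>0$, take $T=n(h+\gamma)$, and let
$$\mathcal E=\Big\{\sum_{\text{rows}}\ln\big(qQ(J)\big)\le m(\Delta+\gamma)\Big\},$$
where $Q$ is computed as if the slots of each row held distinct columns. Given the matching, the terms are bounded and each is independent of all but boundedly many others. They have mean $\Delta$, except in rows with a repeated column, whose expected number is bounded. Chebyshev's inequality gives $\Pr(\mathcal E)\to1$, and likewise $\Pr(\boldsymbol\xi\in\mathcal L)\to1$.

On $\mathcal E$ we have $1\le e^{m(\Delta+\gamma)}\prod_{\text{rows}}(qQ(J))^{-1}$. By (10), the contribution of $\tau$ is at most
$$\mathrm{poly}(n)\,e^{-n\rho^2/4+m(\Delta+\gamma)}q^{-m}F(\tau)^m,\qquad F(\tau)=\mathbb E_{\tau^{\otimes K}}\frac{\mathbf 1\{J=J'\}}{Q(J)}, \tag{12}$$
where $J'=\sum_ia_i\xi_i'$. On laws supported within the support of $\tau_*$, the function $F$ is a polynomial. By compactness, at a cost $e^{o(n)}$, it suffices to bound it when both $(y,\xi)$ and $(y,\xi')$ have exactly the true law. We claim that then
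$$F(\tau)\le1+cKX\rho. \tag{13}$$

Write $\tau(\xi,\xi'|y)=\pi_y(\xi)\pi_y(\xi')[1+\kappa_y(\xi,\xi')]$. The kernel $\kappa_y$ has mean zero in each argument, and $|\kappa_y|\le\nu:=c\rho\le1/K$. Fix the $K$ outputs. Let $\sum_SI_{j,S}$ be the orthogonal (Hoeffding) decomposition of $\mathbf 1\{J=j\}$ under $\bigotimes_i\pi_{y_i}$, indexed by sets $S$ of slots. Expanding the product of the factors $1+\kappa_{y_i}$ gives
$$\Pr\nolimits_\tau(J=J'=j\,|\,y_1,\dots,y_K)=\sum_S\mathbb E\Big[I_{j,S}(\xi)I_{j,S}(\xi')\prod_{i\in S}\kappa_{y_i}\Big]\le\sum_S\nu^{|S|}\|I_{j,S}\|^2,$$
where the expectation is over independent replicas.

The right side is the same probability under the law $\tau_\nu$ in which $\xi'$ copies $\xi$ with probability $\nu$ and is otherwise redrawn from $\pi_y$. So $F(\tau)\le F(\tau_\nu)$. The latter is a polynomial in $\nu$ with nonnegative coefficients and constant term 1. Therefore
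$$F(\tau)-1\le K\nu\,[F(\tau_{1/K})-1].$$

Now $F(\tau_{1/K})-1$ is the mean, over the outputs, of
$$\sum_{j:\,Q(j)>0}\frac{\Pr(J=J'=j\,|\,y_1,\dots,y_K)-Q(j)^2}{Q(j)}.$$
This sum has nonnegative terms and is at most $q$. If $\theta(Q)\le1/(4q)$, every $Q(j)$ is at least $1/(2q)$. The sum is then at most $2[q\Pr(J=J'|y_1,\dots,y_K)-1]$, a quantity that is nonnegative for all outputs. The event $\theta(Q)>1/(4q)$ has probability at most $4qX$. Thus
$$F(\tau_{1/K})-1\le2\sum_{u\neq0}\prod_i\Big(\lambda(a_iu)+\frac1K\Big)+4q^2X\le\big(2e^{1/\min\lambda}+4q^2\big)X,$$
which proves (13).

Finally, $cKX\rho-\rho^2/4\le c^2K^2X^2$. Collecting all contributions and renaming $c$,
$$n^{-1}\ln(e^Tp_2)\le h-r(\ln q-\Delta)+cK^2X^2+2\gamma+o(1).$$
Under (8) this is negative for small $\gamma$. ∎

The same redundancy suffices for BP if the code is spatially coupled, as in [6]. Place $n$ columns at each position $1,\dots,L$, with weights $C$ and $C+1$ and mean weight $d=rK$. Place $rn$ rows, each carrying $a$, at each position $1,\dots,L+w-1$. Split the sockets and the slots of every position at random into $w$ equal groups, numbered $0,\dots,w-1$. Match socket group $k$ of position $t$ at random to slot group $k$ of position $t+k$, and leave unmatched slots empty. All row and column weights are at most $K$, and the redundancy tends to $r$ as $L\to\infty$.

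**Theorem 3.** *For any channel in our setting there are constants $c$ and $K_0$ with the following property. Let $a$ be a spread row of length $K\ge K_0$, and let a rational $r<1$ satisfy (8). Then, for all large $w$ and every $L$, the symbol error rate of BP on the coupled code tends to zero when first $n$ and then the number of iterations tend to infinity. If $\Gamma=0$, then $K_0$ need depend only on $q$ and a positive lower bound for $r$.*

*Proof.* An *observation* is a channel applied to a uniform symbol, identified with the law of its posterior. A convex combination of observations is a random choice among them, revealed to the receiver. We write $H(o_1,\dots,o_k)$ for the entropy of the symbol given conditionally independent observations.

Let $\ell$ be the weight of a random column. Let $f(z)$ consist of the channel output and $\ell-1$ copies of the observation $z$, with $\ell$ size-biased. Let $g(x)$ observe the symbol in a uniformly chosen slot through $J$ and $x$-observations of the other slots. Both maps are weakly continuous and preserve degradation.

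As $n\to\infty$, BP follows density evolution [17]:
$$x_t\leftarrow f(\bar z_t),\qquad z_t=g(\bar x_t),\qquad\bar z_t=\frac1w\sum_{k=0}^{w-1}z_{t+k},\qquad\bar x_t=\frac1w\sum_{k=0}^{w-1}x_{t-k},$$
with $x_t$ held perfect outside $1,\dots,L$.

Setting $L=\infty$ and starting from useless observations can only degrade the iterates. They then improve with each iteration and worsen as $t$ grows. Monotone sequences of observations converge weakly, because the means of all continuous convex functions of the posterior converge. So the iterates tend to a fixed profile. As $t\to\infty$, this profile tends to a pair with $x=f(z)$ and $z=g(x)$. It suffices to show that $x$ is perfect.

Let $v_k$ be the entropy of a symbol given the channel output and $k$ copies of $z$, and put $V(z)=\mathbb Ev_\ell$. Let $U(x)$ be the entropy of $J$ given $x$-observations of all $K$ slots. Then $Y(x)=KH(x)-U(x)$ is the joint entropy of the $K$ symbols given these observations and $J$. The Bethe entropy of the pair is
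$$S=V(z)+rY(x)-d\,H(x,z).$$
We show that $S\ge-O(K^2/w)$, whereas every imperfect fixed pair has $S$ below a negative number independent of $w$.

*The lower bound.* By multilinearity and the chain rule, the first-order changes of $V$ at $z$ and of $Y$ at $x$ are
$$d\,[H(f(z),z')-H(f(z),z)]\qquad\text{and}\qquad K\,[H(x',g(x))-H(x,g(x))].$$
These formulas hold at arbitrary observations $z$ and $x$.

Suppose $o_2$ is a degraded version of $o_1$. By conditional independence, replacing one copy of $o_1$ by $o_2$ raises any of the entropies defining $V$ and $Y$ by an amount in $[0,H(o_2)-H(o_1)]$. A step of $(o_2-o_1)/w$ therefore has a remainder of at most $K^2[H(o_2)-H(o_1)]/w^2$ in absolute value, with one term for each pair of arguments.

The steps $\bar z_{t+1}-\bar z_t=(z_{t+w}-z_t)/w$ and $\bar x_{t+1}-\bar x_t=(x_{t+1}-x_{t+1-w})/w$ have this form. In each case the entropy differences sum to at most $w\ln q$. Expanding $V$ at $\bar z_{t+1}$ and $Y$ at $\bar x_t$, and regrouping the second sum, gives
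$$V(z)-V(\bar z_0)=d\sum_{t\ge0}[H(x_{t+1},\bar z_{t+1})-H(x_{t+1},\bar z_t)]+O(K^2/w),$$
$$rY(x)=d\sum_{t\ge0}[H(x_{t+1},\bar z_t)-H(x_t,\bar z_t)]+O(K^2/w).$$
The two sums together telescope to $d\,H(x,z)$. Hence $S=V(\bar z_0)+O(K^2/w)\ge-O(K^2/w)$.

*The upper bound.* Assume that $x$ is imperfect. Since $x=f(z)$,
$$S=\mathbb E[v_\ell+\ell(v_{\ell-1}-v_\ell)]-rU(x).$$
The sequence $v_k$ is nonincreasing and convex, by conditional independence. Thus $v_k\ge v_\ell+(\ell-k)(v_{\ell-1}-v_\ell)$ for $k<\ell$. Taking $k=0$ and $k=\lfloor C/2\rfloor$ yields
$$S\le\min\{h,\,2v_{\lfloor C/2\rfloor}\}-rU(x). \tag{14}$$
The posterior supplied by $g(x)$ to slot $i$ is an affine image of the conditional law of $\sum_{j\ne i}a_j\xi_j$. In particular, $U(x)\ge H(z)$. Define $\lambda_x$ as in (1), with $x$ in place of the channel, and put $\mu=1-\min_u\lambda_x(u)$.

Suppose first that $\mu<K^{-1/2}$. For an observation with posterior $\pi$, let
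$$\mathrm{err}=\mathbb E(1-\max\pi),\qquad Z_{jj'}=q\,\mathbb E\sqrt{\pi(j)\pi(j')},\qquad Z=\max_{j\ne j'}Z_{jj'}.$$
Each Bhattacharyya coefficient $Z_{jj'}$ lies in $[0,1]$, is linear under mixing, and is multiplicative over independent observations. Also $\mathrm{err}\le qZ$ and $Z\le q\sqrt{\mathrm{err}}$.

Parseval's identity gives $\mathrm{err}(x)\le\mu$, so $Z(x)\le qK^{-1/4}$. The observation $x$ contains at most $C$ copies of $z$. By multiplicativity, the channel output together with $\lfloor C/2\rfloor$ copies has $Z\le Z(x)^{1/3}$. Fano's inequality now shows that $v_{\lfloor C/2\rfloor}\to0$, uniformly, as $K\to\infty$.

On the other hand, $\mathrm{err}(z)\le K\,\mathrm{err}(x)$, and so
$$Z(z)\le q\sqrt{qK\,Z(z)^{C-1}}.$$
For large $K$ this excludes $0<Z(z)\le1/2$. Also $Z(z)\neq0$, since $x$ is imperfect. Hence $U(x)\ge H(z)\ge\mathrm{err}(z)\ge1/(4q^2)$, and (14) gives $S\le-r/(8q^2)$ for large $K$.

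Suppose next that $\mu\ge K^{-1/2}$. Since the row is spread, for large $K$ we have
$$\beta:=\max_i\sum_{u\ne0}\prod_{j\ne i}\lambda_x(a_ju)\le q(1-\mu)^{K/q-1}\le K^{-3}.$$
By (3), one copy of $z$ carries information at most $\beta$. The posterior $\pi_x$ therefore satisfies $\mathbb ED(\pi_x\|\pi_y)\le K\beta$. Its conditional mean given $y$ is $\pi_y$, so Pinsker's inequality gives
$$0\le\lambda_x(u)-\lambda(u)=\mathbb E|\widehat\pi_x(u)-\widehat\pi_y(u)|^2\le2K\beta. \tag{15}$$

If $\Gamma=0$, it follows that $\beta\le q(2K\beta)^{K/q-1}\le4qK^2\beta^2$. Together with $\beta\le K^{-3}$ this forces $\beta=0$. Then $U(x)=\ln q$, and $S\le h-r\ln q<0$. Up to this point the size of $K$ has depended only on $q$ and a lower bound for $r$.

If $\Gamma>0$, inequality (15) gives $\beta\le cX$. For any laws $\pi,\pi',Q'$ on the field,
$$D(\pi'*Q'\,\|\,\pi*Q')\le4q\,\theta(Q')\,D(\pi'\|\pi). \tag{16}$$
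For $\theta(Q')\ge1/(4q)$ this is data processing. Otherwise $\pi*Q'\ge1/(2q)$ everywhere, and the left side is at most
$$2q\,\|(\pi'-\pi)*(Q'-1/q)\|_2^2\le2\theta(Q')\|\pi'-\pi\|_1^2\le4\theta(Q')D(\pi'\|\pi).$$

Now replace the channel outputs of a row by $x$-observations, one slot at a time. At each step the law $Q'$ of the sum over the other slots is independent of that slot, and $\mathbb E\theta(Q')\le\beta$. By (16), each step lowers the conditional entropy of $J$ by at most $4qK\beta^2$. Hence $U(x)\ge\ln q-\Delta-cK^2X^2$, and (14) gives
$$S\le h-r(\ln q-\Delta)+cK^2X^2<0.$$
In every case the upper bound contradicts the lower bound for large $w$. ∎

To combine these results, let $r_K$ be the infimum of the redundancies at which codes of mean row weight at most $K$ can have vanishing symbol error rate. Theorems 1 and 3, with balanced rows and (7), give the following.

**Corollary.** *If $\Gamma=0$, then $r_K=r_c$ for all large $K$. If $\Gamma>0$, then $r_K>r_c$ for every $K$, and $r_K-r_c=\Theta(\Gamma^K)$. For a nonsingular additive channel, as $K\to\infty$ through multiples of $q-1$,*
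$$r_K-r_c\sim\frac{(q-1)\,r_c}{2\ln q}\,|\det W|^{2K/(q-1)}. \tag{17}$$

We discuss the two cases in turn. For $q\le3$ the case $\Gamma=0$ cannot occur, since $\lambda(u)=\lambda(-u)$ would make the channel useless. For $q=2^b\ge4$ there is a simple example. Leave each symbol intact with probability $1/2$, and otherwise flip one of its $b$ bits, chosen uniformly. The parity of the noise is unbiased, so $W$ is singular. The channel is aperiodic, since the most likely output is the input itself. For prime $q\ge5$, the noise $P(j)=(2/q)\cos^2(\pi j/q)$ is another aperiodic example.

On such channels one character of each symbol remains unbiased after reception. It plays the role of a punctured bit in a MacKay–Neal code [7,9]. A spread row places this character in every nonzero multiple of the check, which makes the syndrome symbol exactly uniform.

The choice of elements is essential. If they are independent and uniform, the mean of $X$ is $(q-1)\Lambda^K$, where $\Lambda$ is the arithmetic mean of the $\lambda(u)$ over $u\ne0$. By (6), the gap is then at least of order $\Lambda^K$. Since $\Lambda>0$, such codes never saturate the limit. They are exponentially worse than balanced ones unless all these $\lambda(u)$ are equal.

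The saturation also holds to second order in the length. Take a singular aperiodic additive channel whose dispersion $\mathcal V$, the variance of $\ln P(\text{noise})$, is positive. Both examples above qualify. Fix $K\ge K_0$ and $0<\varepsilon<1$. By (9) and the Berry–Esseen theorem, the uncoupled ensemble contains codes with block error probability at most $\varepsilon$ and
$$\ln|\text{code}|\ge n(\ln q-h)-\sqrt{n\mathcal V}\,\Phi^{-1}(1-\varepsilon)-O(\ln n), \tag{18}$$
where $\Phi$ is the standard normal distribution function. Strassen's theorem [18] states that the logarithm of the size of the largest code with this error probability, linear or not, equals the first two terms up to $O(\ln n)$. Fixed connectivity thus costs only $O(\ln n)$ bits.

The BSC with flip rate $0<p<1/2$, read in blocks of $b$ bits, belongs to the other case. Here $\lambda(u)=(1-2p)^{2|u|}$, where $|u|$ is the number of bits on which $\chi(u\,\cdot)$ depends. The mean of $|u|$ over $u\neq0$ is $bq/(2(q-1))$, so
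$$\Gamma=(1-2p)^{bq/(q-1)}.$$
No nonlinear bijection between symbols and bit strings lowers this value. For any bijection, the $\lambda(u)$ are the squared lengths of the images of an orthonormal basis under $W^{T}$. Hadamard's inequality then gives $\prod_u\lambda(u)\ge|\det W|^2$, and $|\det W|$ does not depend on the bijection.

Fix $R=1-C/K$ in $(0,1)$. Let $p_t$ be the supremum of the flip rates at which optimal decoding of the regular ensemble has vanishing symbol error rate. For balanced rows, as $K\to\infty$ through multiples of $q-1$,
$$p_c-p_t\sim\frac{(1-R)(q-1)}{2b\,\ln[(1-p_c)/p_c]}\,(1-2p_c)^{Kbq/(q-1)}. \tag{19}$$
No sequence of $GF(q)$ codes with the same design rate and mean row weight has an asymptotically smaller gap.

To prove this, take $p$ below $p_c$ by $1\pm\varepsilon$ times the right side of (19). The constants in Theorems 1 and 2 are uniform near $p_c$. We also have $dh/dp=b\ln[(1-p)/p]$ and $\Gamma(p)^K\sim\Gamma(p_c)^K$. For large $K$, condition (8) holds at the lower flip rate, while the refined form of (5) fails at the higher one. The error rate is monotone in $p$, and the claims follow. Without the divisibility condition, the same argument gives (19) up to constant factors.

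The entropy-maximising rows of [10,12] obey the same law when the polynomial basis is used and $\gcd(b,q-1)=1$. This includes $q=2,4,8$. Let $a$ minimise $\Delta$ at $p_c$ among rows of length $K$. By (3) and (7), $X(a)=O(\Gamma^K)$. Each sum $\sum_i|a_iu|$ is therefore at least its mean over $u\ne0$ minus $O(1)$, and hence within $O(1)$ of that mean.

These sums arise from the multiplicities in $a$ by a convolution on the multiplicative group. For the basis $1,\alpha,\dots,\alpha^{b-1}$ we have $|u|=\sum_{j<b}[1-\chi(u\alpha^j)]/2$. At a nontrivial multiplicative character $\psi$, the multiplier of the convolution is therefore a nonzero Gauss sum times $-\frac12\sum_{j<b}\bar\psi(\alpha)^j$. The last sum vanishes only if $\psi(\alpha)^b=1\ne\psi(\alpha)$, which the gcd condition excludes. The convolution is thus invertible, and every multiplicity is $K/(q-1)+O(1)$. So $a$ is spread for large $K$. As its $\Delta$ is no larger than that of a balanced row, the preceding argument applies.

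The exponent $bq/(q-1)$ increases strictly with $b$. For balanced rows, and for the entropy-maximising rows just described, the larger of two given fields therefore has the larger $p_t$ at all large connectivities. Table I illustrates the effect.

**Table I.** The BSC at $R=1/2$, where $p_c=0.1100$. The last line evaluates (19) at $K=8$, for illustration only, since the theorems concern large $K$. For that case, [12] reports $p_t=0.106,\ 0.108,\ 0.109$, against a quoted limit of $0.109$.

| $q$ | 2 | 4 | 8 |
|---|---|---|---|
| $\Gamma$ (best elements) | 0.608 | 0.515 | 0.427 |
| $\Lambda$ (uniform elements) | 0.608 | 0.529 | 0.451 |
| Right side of (19) | 0.0022 | 0.0009 | 0.0003 |

To summarise, over a fixed field and a memoryless channel with finitely many outputs, the best gap to the uniform-input Shannon limit at large row weight $K$ is of order $\Gamma^K$. Balanced rows attain it, and spatial coupling makes it accessible to BP. For additive noise, finite connectivity suffices to close the gap exactly when the channel matrix is singular. For the BSC the gap stays positive, and its decay rate in $K$ grows with the field size.

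We have not estimated $K_0$, and it would be useful to know the smallest connectivity at which the examples above saturate the limit. Other directions are channels with continuous outputs and the number of BP iterations needed near the limit, which we have not bounded.

$$***$$
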